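\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}

\title{A Short Convergence Proof for\\ Primal-Dual Hybrid Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The HyFDCA algorithm of Overman, Blum, and Klabjan trains a convex model when both samples and features are divided among clients. We give a short, self-contained proof of its $\mathcal{O}(1/t)$ convergence, with the original constant and rate. The proof never computes a duality gap. It rests on one identity: the dual objective plus a square is separable. The identity also holds for stale weights, so a single lemma yields all four convergence theorems for HyFDCA, and it sharpens the one for vertical federated learning. We also show that the published starting time $t_0$ needs a correction. We prove the published bound in every instance where it is true, and the corrected bound in all instances.
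\end{abstract}

\section{Introduction}

In federated learning (FL), a server fits a model to data that remain with a collection of clients. The setting is called horizontal when the clients divide the samples, vertical when they divide the features, and hybrid when they divide both. Dual methods attach a variable to each sample, so the hybrid setting complicates their analysis in two ways. Several clients propose changes to the same variable, and absent clients leave part of the model out of date.

\citet{overman} introduced Hybrid Federated Dual Coordinate Ascent (HyFDCA) for this setting. Their main result is that, when all clients participate, the expected dual suboptimality is $\mathcal{O}(1/t)$ for convex Lipschitz losses. It is stated in two parts, a recursion and a rate. Two further theorems allow incomplete participation in horizontal and in vertical FL. Their proof expands the change in the dual objective, carries the resulting terms through the averaging and the sampling, and matches them with an expansion of the duality gap. For stale weights both expansions are redone, and each produces an error term that needs its own estimate.

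We avoid both expansions. Let $D$ be the dual objective, $\A$ the map from dual to primal variables, and $w$ whatever weights the clients are using. The function
\[
U(\beta)=D(\beta)+\tfrac{\lambda}{2}\|\A\beta-w\|^2
\]
is a sum of concave functions of one variable, and each local update moves one variable toward the maximizer of its own function. Progress on $U$ is therefore a one-dimensional question. The answer transfers to $D$ because the square is nonnegative everywhere and small at the new iterate.

The contributions of this paper are the following.
\begin{enumerate}
\item We prove the main result (Theorems \ref{thm1} and \ref{thm2}) in about a page, using only concavity, Cauchy--Schwarz, and the definition of the convex conjugate.
\item We deduce the two theorems on incomplete participation from the same lemma. In vertical FL with $C$ groups of clients, the constant $J_2$ falls from order $C^5$ to order at most $C^3$, and the logarithmic factor can be dropped whenever clients subsample.
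\item We show that the published starting time $t_0$ lacks a factor $N/H$, where $N$ is the number of samples and $H$ the local batch size. Without this factor the statement is false in general.
\end{enumerate}

Section \ref{sec:related} compares the argument with earlier ones, and Section \ref{sec:algo} recalls the algorithm. Section \ref{sec:analysis} states the theorems. Section \ref{sec:example} solves one instance exactly and shows that the correction is needed. The proofs are in Appendix \ref{sec:proofs}.

\section{Related Work}
\label{sec:related}

The only earlier proof of these theorems that we know is that of \citet{overman}. It follows the analysis of stochastic dual coordinate ascent (SDCA) by \citet{shalev}, whose key lemma bounds the dual increase from below by the duality gap. Our proof has no such lemma, and it does not need their lemma on the domain of a conjugate. We do keep their way of solving the final recursion, with full steps up to time $t_0$ and decreasing steps afterwards.

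Parallel versions of SDCA supply two ideas that we use. \citet{takac}, building on \citet{richtarik}, treat a mini-batch step as coordinate ascent on a separable approximation of $D$, and then return to the duality gap argument. See also \citet{yang} for distributed samples. The analysis of CoCoA \citep{cocoa} handles the server's averaging by concavity. In these works each dual variable has one owner and the weights are current, so their theorems do not cover HyFDCA. The starting time of \citet{takac} does contain the analogue of the factor $N/H$.

A dual step toward a negative subgradient is known to be a conditional gradient step \citep{lacoste,bach}. This is the source of our view of the local update. Those analyses also pass through a duality gap, which gives them primal guarantees that are not part of the theorems considered here. \citet{wang} allow delays by treating a delayed update as an inexact solution of the linear subproblem. Closer to our treatment is the observation of \citet{devolder} that a gradient taken at a shifted point costs only the square of the shift.

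The function $U$ is itself classical. It is the Lagrangian with the primal variable frozen, and $U\ge D$ is a form of weak duality. The simplification comes from measuring a whole round in $U$ and passing to $D$ only in the last line. Shared variables, unequal clients, and stale weights are then handled by one computation.

\section{The Primal-Dual Algorithm}
\label{sec:algo}

Given samples $x_1,\dots,x_N\in\mathbb{R}^M$, losses $l_i:\mathbb{R}\to\mathbb{R}$, and $\lambda>0$, the task is to minimize $\frac{\lambda}{2}\|w\|^2+\frac1N\sum_i l_i(w^Tx_i)$. The dual task is to maximize
\[
D(\alpha)=-\frac{\lambda}{2}\|\A\alpha\|^2-\frac1N\sum_{i=1}^N l_i^*(-\alpha_i),
\qquad \A\alpha=\frac{1}{\lambda N}\sum_{i=1}^N\alpha_ix_i,
\]
where $l_i^*(a)=\sup_z\{az-l_i(z)\}$. Let $\alpha^*$ be a maximizer of $D$, and let $\varepsilon_D^t=D(\alpha^*)-D(\alpha^t)$ be the suboptimality of the $t$-th iterate.

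\subsection{The HyFDCA Algorithm}

Client $k$ holds some features of $N_k$ samples, and each entry of the data belongs to one client. The parameters are a batch size $1\le H\le\min_kN_k$ and step factors $c_k,\gamma_t\in(0,1]$. Round $t$ starts from dual variables $\alpha^{t-1}$ and weights $w^{t-1}$. These define the concave functions
\begin{equation}
\label{eq:phi}
\phi_i(a)=-l_i^*(-a)-a\,x_i^Tw^{t-1},
\qquad
g_i(\delta)=\phi_i(\alpha_i^{t-1}+\delta)-\phi_i(\alpha_i^{t-1})-\frac{\delta^2}{2\lambda}.
\end{equation}
Algorithm \ref{alg} is HyFDCA with the encryption and message passing omitted, since they do not affect the iterates. Our $\delta_{k,i}$ is the quantity $\gamma_t\Delta\alpha_{k,i}^t$ of \citet{overman}, and $g_i$ is the objective of their LocalDualMethod up to an additive constant.

\begin{algorithm}[ht]
\caption{HyFDCA \citep{overman}}
\label{alg}
\begin{algorithmic}
\STATE Start from $\alpha^0=0$ and $w^0=0$.
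\FOR{$t=1,2,\dots$}
\STATE For each $i$, fix $u_i$ with $-u_i\in\partial l_i(x_i^Tw^{t-1})$, and put $d_i^t=u_i-\alpha_i^{t-1}$.
\STATE Each active client draws $H$ of its samples uniformly without replacement.
\STATE If client $k$ draws $i$, let $\delta_{k,i}$ maximize $g_i$ over $\{s\,c_kd_i^t:0\le s\le\gamma_t\}$. Otherwise let $\delta_{k,i}=0$.
\STATE The server sets $\alpha^t=\alpha^{t-1}+\Delta^t$, where $\Delta_i^t$ is the mean of $\delta_{k,i}$ over $k\in\mathcal{B}_i^t$.
\STATE Clients active in round $t$ or $t+1$ report their contributions to $\A\alpha^t$.
\STATE The server forms $w^t$ by adding the latest contribution of every client.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In the hybrid and horizontal settings, $\mathcal{B}_i^t$ consists of all clients that hold sample $i$. In the vertical setting it consists of the active clients. This last choice and the sign of $u_i$ are the ones on which the proofs of \citet{overman} rely. Their pseudocode differs on both points, and Section \ref{sec:example} shows that their theorems require the reading adopted here.

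\section{Convergence Analysis}
\label{sec:analysis}

We number the theorems as in the supplementary material of \citet{overman}. The following assumption holds throughout. They impose its normalization within their proofs.

\begin{assumption}
\label{as:loss}
Each $l_i$ is nonnegative, convex, and $L$-Lipschitz, and $\|x_i\|\le1$.
\end{assumption}

Write $q(v)=\|v\|^2/(2\lambda N)$ for $v\in\mathbb{R}^N$, and let $G>0$ be any constant with $\E[q(d^t)]\le G$ for all $t$. This includes the $G$ of \citet{overman}, which bounds $q(d^t)$ for every outcome. One may always take
\[
G=2L^2/\lambda .
\]
Indeed, $|u_i|\le L$, and $\alpha_i^t$ is a convex combination of $0$ and past values of $u_i$, so $|d_i^t|\le2L$. The same description of $\alpha^t$ shows that $D(\alpha^t)$ is finite, since $l_i^*$ is finite at $0$ and at subgradients of $l_i$.

\subsection{Hybrid Setting with Complete Participation}

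\begin{assumption}
\label{as:hybrid}
Every client is active in every round, $\gamma_t=1$, and $c_k=N_k/N$.
\end{assumption}

\begin{theorem}
\label{thm1}
Under Assumptions \ref{as:loss} and \ref{as:hybrid}, for every $t\ge1$ and $s\in[0,1]$,
\[
\E[\varepsilon_D^t]\le\Big(1-\frac{sH}{N}\Big)\E[\varepsilon_D^{t-1}]+\frac{s^2H}{N}G .
\]
\end{theorem}

\begin{theorem}
\label{thm2}
Under the same assumptions, let $t_0\ge0$ be any integer with $\E[\varepsilon_D^{t_0}]\le2G$. Then
\begin{equation}
\label{eq:rate}
\E[\varepsilon_D^t]\le\frac{2G}{1+\frac{H}{2N}(t-t_0)}\qquad\text{for all }t\ge t_0 .
\end{equation}
The choice $t_0=\max\{0,\lceil\frac NH\ln(\varepsilon_D^0/G)\rceil\}$ is always valid. If $\varepsilon_D^0\le2G$, then every $t_0\ge0$ is valid.
\end{theorem}

\citet{overman} state \eqref{eq:rate} with $t_0=\max\{0,\lceil\ln(\varepsilon_D^0/G)\rceil\}$. Our condition on $t_0$ is just the case $t=t_0$ of \eqref{eq:rate}, so Theorem \ref{thm2} contains their statement in every instance where it is true. It is true when $H=N$, and when $\varepsilon_D^0\le2G$. For $G=2L^2/\lambda$, the latter covers the usual situation in which $l_i(0)\le1$ and $\lambda\le4L^2$. Section \ref{sec:example} gives an instance where it is false.

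\subsection{Horizontal Setting with Random Participation}

\begin{assumption}
\label{as:horiz}
There are $K$ clients, each holding all features of $N/K$ samples. In each round, whatever the past, each client is active with probability $P/K$. Moreover, $\gamma_t=c_k=1$.
\end{assumption}

\begin{theorem}
\label{thm3}
Under Assumptions \ref{as:loss} and \ref{as:horiz}, the conclusions of Theorems \ref{thm1} and \ref{thm2} hold with $PH$ in place of $H$.
\end{theorem}

The comments on the published $t_0$ apply here as well.

\subsection{Vertical Setting with Cyclic Participation}

\begin{assumption}
\label{as:vert}
Each client holds some features of all $N$ samples. The clients form $C\ge2$ groups of equal size, which are active one at a time in a fixed cyclic order. Moreover, $\gamma_t=1/t$ and $c_k=1$.
\end{assumption}

\begin{theorem}
\label{thm4}
Under Assumptions \ref{as:loss} and \ref{as:vert}, put $p=H/N$. For every $t\ge C$,
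\[
\E[\varepsilon_D^t]\le\frac{J_1+J_2\sum_{j=1}^{t-C+1}j^{\,p-2}}{(t+1)^p},
\qquad J_1=C^p\,\E[\varepsilon_D^{C-1}],\quad J_2=pG\,C^2(C+1)^p .
\]
If $l_i(0)\le1$ for all $i$, then $\E[\varepsilon_D^{C-1}]\le1+pG\,C^2(C-1)$.
\end{theorem}

The bound of \citet{overman} has the same $J_1$, the denominator $t^p$, the factor $1+\ln(t-C+1)$ in place of the sum, and
\[
p\,\frac{2L^2}{\lambda}\,(C+1)\big[(C-1)^2+1\big]^2
\]
in place of $J_2$. It follows from Theorem \ref{thm4} because $p\le1$ and $C\le(C-1)^2+1$. When $H<N$, the sum is at most $1+1/(1-p)$ for all $t$.

\section{An Exactly Solvable Instance}
\label{sec:example}

Let the $x_i$ be orthonormal, $l_i(z)=\max\{0,1-z\}$, and $\lambda>1$. Then $L=1$, and
\[
D(\alpha)=\frac1N\sum_{i=1}^N\Big(\alpha_i-\frac{\alpha_i^2}{2\lambda N}\Big)\quad\text{on }[0,1]^N,
\]
with $D=-\infty$ elsewhere. The maximizer is $\alpha^*=(1,\dots,1)$. We take the $x_i$ to be the standard basis, so that $x_i^Tw^t\le1/(\lambda N)<1$ and $u_i=1$ at all times.

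\paragraph{The starting time.}
Give all the data to one client that is always active, with $\gamma_t=c_k=1$. Assumptions \ref{as:hybrid} and \ref{as:horiz} both hold. When $\alpha_i=0$, the function $g_i(\delta)=\delta-\delta^2/(2\lambda)$ increases on $[0,1]$. So $\alpha_i$ jumps to $1$ the first time $i$ is drawn, and then stays there. Hence
\[
\E[\varepsilon_D^t]=(1-H/N)^t\,\varepsilon_D^0,\qquad \varepsilon_D^0=1-\frac1{2\lambda N}.
\]
Take $N=2$, $H=1$, $\lambda=1000$, and any $0<G\le2L^2/\lambda$. Then $\varepsilon_D^0/G>499>e^6$, so the published $t_0$ is at least $7$. Since $\varepsilon_D^0>e^{t_0-1}G$,
\[
\E[\varepsilon_D^{t_0}]>2^{-t_0}e^{t_0-1}G\ge2^{-7}e^6G>3G ,
\]
which contradicts \eqref{eq:rate}. The step that fails in the published proof is $(G/\varepsilon_D^0)^{H/N}\varepsilon_D^0\le G$. For general $H<N$, the bound $-\ln(1-H/N)\le H/(N-H)$ shows that \eqref{eq:rate} forces $t_0\ge(\frac NH-1)\ln(\varepsilon_D^0/(2G))$. A factor of order $N/H$ is therefore necessary.

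\paragraph{The two conventions.}
With the opposite sign, $u_i=-1$, every nonzero step leaves $[0,1]^N$ and the iterates never move. Next, split the features as in Assumption \ref{as:vert}, and suppose that the server averages over all clients and not only the active ones. Then $\E[1-\alpha_i^t]\ge(1-\frac{H}{NCt})\,\E[1-\alpha_i^{t-1}]$. The suboptimality is thus at least of order $t^{-H/(NC)}$, which rules out the published exponent $H/N$.

\begin{thebibliography}{10}

\bibitem[Bach(2015)]{bach}
Bach, F. 2015. Duality between subgradient and conditional gradient methods. \emph{SIAM Journal on Optimization}, 25(1): 115--129.

\bibitem[Devolder et~al.(2014)]{devolder}
Devolder, O.; Glineur, F.; and Nesterov, Y. 2014. First-order methods of smooth convex optimization with inexact oracle. \emph{Mathematical Programming}, 146: 37--75.

\bibitem[Jaggi et~al.(2014)]{cocoa}
Jaggi, M.; Smith, V.; Tak\'a\v{c}, M.; Terhorst, J.; Krishnan, S.; Hofmann, T.; and Jordan, M.~I. 2014. Communication-efficient distributed dual coordinate ascent. In \emph{Advances in Neural Information Processing Systems}, volume 27.

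\bibitem[Lacoste-Julien et~al.(2013)]{lacoste}
Lacoste-Julien, S.; Jaggi, M.; Schmidt, M.; and Pletscher, P. 2013. Block-coordinate Frank-Wolfe optimization for structural SVMs. In \emph{ICML}. arXiv:1207.4747.

\bibitem[Overman et~al.(2024)]{overman}
Overman, T.; Blum, G.; and Klabjan, D. 2024. A primal-dual algorithm for hybrid federated learning. In \emph{AAAI Conference on Artificial Intelligence}, 38(13). Extended version with proofs: arXiv:2210.08106.

\bibitem[Richt\'arik and Tak\'a\v{c}(2016)]{richtarik}
Richt\'arik, P.; and Tak\'a\v{c}, M. 2016. Parallel coordinate descent methods for big data optimization. \emph{Mathematical Programming}, 156: 433--484.

\bibitem[Shalev-Shwartz and Zhang(2013)]{shalev}
Shalev-Shwartz, S.; and Zhang, T. 2013. Stochastic dual coordinate ascent methods for regularized loss minimization. \emph{Journal of Machine Learning Research}, 14: 567--599.

\bibitem[Tak\'a\v{c} et~al.(2013)]{takac}
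Tak\'a\v{c}, M.; Bijral, A.; Richt\'arik, P.; and Srebro, N. 2013. Mini-batch primal and dual methods for SVMs. In \emph{ICML}. arXiv:1303.2314.

\bibitem[Wang et~al.(2016)]{wang}
Wang, Y.-X.; Sadhanala, V.; Dai, W.; Neiswanger, W.; Sra, S.; and Xing, E.~P. 2016. Parallel and distributed block-coordinate Frank-Wolfe algorithms. In \emph{ICML}. arXiv:1409.6086.

\bibitem[Yang(2013)]{yang}
Yang, T. 2013. Trading computation for communication: Distributed stochastic dual coordinate ascent. In \emph{Advances in Neural Information Processing Systems}, volume 26.

\end{thebibliography}

\appendix
\section{Convergence Proofs}
\label{sec:proofs}

Write $h_t=\E[\varepsilon_D^t]$. Let $\E_t$ and $\Pr_t$ be conditional on everything that precedes the random choices of round $t$. This conditioning fixes $\alpha^{t-1}$, $w^{t-1}$, $d^t$, and the sets $\mathcal{B}_i^t$. By $\|x_i\|\le1$ and Cauchy--Schwarz, every $v\in\mathbb{R}^N$ satisfies
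\begin{equation}
\label{eq:cs}
\frac\lambda2\|\A v\|^2\le\frac{1}{2\lambda N^2}\Big(\sum_i|v_i|\Big)^2\le q(v).
\end{equation}
The following lemma assumes no relation between $w^{t-1}$ and $\alpha^{t-1}$.

\begin{lemma}
\label{lem}
Suppose that $c_k\Pr_t(k\text{ draws }i)=p$ for all $i$ and all $k\in\mathcal{B}_i^t$, where $p$ is a constant. Then for every $s\in[0,\gamma_t]$,
\[
h_t\le(1-ps)h_{t-1}+ps^2G+\E[R_t],
\qquad R_t=\frac\lambda2\|\A\alpha^t-w^{t-1}\|^2-q(\Delta^t).
\]
\end{lemma}

\begin{proof}
Put $\alpha=\alpha^{t-1}$, $w=w^{t-1}$, and $d=d^t$. Expanding the square gives
\begin{equation}
\label{eq:U}
U(\beta):=D(\beta)+\frac\lambda2\|\A\beta-w\|^2=\frac\lambda2\|w\|^2+\frac1N\sum_{i=1}^N\phi_i(\beta_i).
\end{equation}
The point $u_i$ maximizes $\phi_i$: the definition of $l_i^*$ gives $\phi_i\le l_i(x_i^Tw)$, with equality at $u_i$ because $-u_i$ is a subgradient.

If client $k$ draws $i$, it does at least as well as the step $sc_kd_i$. Since $\phi_i$ is concave, $\phi_i(u_i)\ge\phi_i(\alpha_i^*)$, and $c_k^2\le c_k$, we get
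\[
g_i(\delta_{k,i})\ge g_i(sc_kd_i)\ge c_kb_i,
\qquad b_i:=s\big[\phi_i(\alpha_i^*)-\phi_i(\alpha_i)\big]-\frac{s^2d_i^2}{2\lambda}.
\]
Otherwise $g_i(\delta_{k,i})=g_i(0)=0$. Thus $\E_t[g_i(\delta_{k,i})]\ge pb_i$ for each $k\in\mathcal{B}_i^t$. As $g_i$ is concave, the mean $\Delta_i^t$ of these steps also satisfies $\E_t[g_i(\Delta_i^t)]\ge pb_i$. By \eqref{eq:phi} and \eqref{eq:U}, the average of this inequality over $i$ is
\[
\E_t\big[U(\alpha^t)-q(\Delta^t)\big]\ge(1-ps)\,U(\alpha)+ps\,U(\alpha^*)-ps^2q(d).
\]
The left side equals $\E_t[D(\alpha^t)+R_t]$. On the right side we may replace $U$ by $D$, because $U\ge D$ and $0\le ps\le1$. Subtracting both sides from $D(\alpha^*)$ and taking expectations proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

\begin{proof}
Client $k$ draws each of its samples with probability $H/N_k$, so Lemma \ref{lem} applies with $p=H/N$. All contributions are current, so $w^{t-1}=\A\alpha^{t-1}$. Then \eqref{eq:cs} with $v=\Delta^t$ says that $R_t\le0$, and therefore
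\begin{equation}
\label{eq:rec}
h_t\le(1-ps)h_{t-1}+ps^2G
\end{equation}
for all $s\in[0,1]$.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

\begin{proof}
If $h_{t-1}\le2G/r$ for some $r\ge1$, then \eqref{eq:rec} with $s=1/r$ and the inequality $1-y\le1/(1+y)$ give
\[
h_t\le\frac{2G}{r}\Big(1-\frac{p}{2r}\Big)\le\frac{2G}{r+p/2}.
\]
Starting from $r=1$ at time $t_0$, we obtain \eqref{eq:rate}.

With $s=1$, \eqref{eq:rec} reads $h_t-G\le(1-p)(h_{t-1}-G)$, so $h_t\le G+(1-p)^t(h_0-G)$. This is at most $2G$ if $h_0\le2G$. Since $1-p\le e^{-p}$, it is also at most $2G$ if $pt\ge\ln(h_0/G)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}

\begin{proof}
The only client holding sample $i$ draws it with probability $\frac PK\cdot\frac{H}{N/K}$, so Lemma \ref{lem} applies with $p=PH/N$. The dual variables of an absent client do not change, so its stored contribution remains current. Hence $w^{t-1}=\A\alpha^{t-1}$ and $R_t\le0$. This gives \eqref{eq:rec}, which is all that the proof of Theorem \ref{thm2} uses.
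\end{proof}

\subsection{Proof of Theorem \ref{thm4}}

\begin{proof}
Lemma \ref{lem} applies with $p=H/N$, and we need to bound $R_t$. Let $t'=\max\{1,t-C+1\}$. Every client is active once in any $C$ consecutive rounds, and $w^0=\A\alpha^0$. So each feature $m$ satisfies $w_m^{t-1}=(\A\alpha^\tau)_m$ for some $\tau$ with $t'-1\le\tau\le t-1$. Then $(\A\alpha^t-w^{t-1})_m=\sum_{j=\tau+1}^t(\A\Delta^j)_m$ is a sum of at most $C$ terms. Cauchy--Schwarz in each coordinate, followed by \eqref{eq:cs}, gives
\[
R_t\le C\sum_{j=t'}^{t}q(\Delta^j)-q(\Delta^t).
\]
The right side combines the $q(\Delta^j)$, $t'\le j\le t$, with nonnegative coefficients of total at most $C^2-1$.

In round $j$, the step $\delta_{k,i}$ of an active client is nonzero with probability at most $p$, and $|\delta_{k,i}|\le|d_i^j|/j$. By convexity of the square, $\E[q(\Delta^j)]\le pG/j^2$. Hence $\E[R_t]\le(C^2-1)pG/(t')^2$, and Lemma \ref{lem} with $s=1/t\le1/t'$ yields
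\begin{equation}
\label{eq:vert}
h_t\le\Big(1-\frac pt\Big)h_{t-1}+\frac{pG\,C^2}{(t')^2}\qquad(t\ge1).
\end{equation}

Now let $t\ge C$, so that $t+1=t'+C\le(C+1)t'$. Since $(1+1/t)^p\le1+p/t$, we also have $(t+1)^p(1-p/t)\le t^p$. Multiplying \eqref{eq:vert} by $(t+1)^p$ therefore gives
\[
(t+1)^ph_t\le t^ph_{t-1}+J_2\,(t-C+1)^{p-2}.
\]
These inequalities telescope, starting from $t=C$, to the stated bound.

Finally, suppose that $l_i(0)\le1$. Then $-l_i^*\le l_i(0)\le1$ gives $D(\alpha^*)\le1$, while $D(0)=\frac1N\sum_i\inf l_i\ge0$. So $h_0\le1$, and the first $C-1$ cases of \eqref{eq:vert} give $h_{C-1}\le1+pG\,C^2(C-1)$.
\end{proof}

\end{document}
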